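\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

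\title{\bfseries Douglas--Rachford splitting for generalized DC programming without smoothness or constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The backward-Douglas--Rachford algorithm of Pham, Dao, Amjady, and Shah treats the generalized difference-of-convex (DC) program $\min f+h-g$ with one proximal evaluation of each term per iteration. Its convergence theory requires a smooth $f$ and a small stepsize. For convex components, we remove both requirements by letting the proximal parameter $\tau_n$ of the dual step increase. We use the customary normalization that makes one summand strongly convex. For semialgebraic data, every bounded primal sequence then converges to a critical point, with any fixed stepsize and any relaxation parameter in $(0,2)$. Both $f$ and $h$ may contain hard constraints, and Lagrange multipliers need not exist. We also determine exactly which nondecreasing sequences $(\tau_n)$ have this property: those for which $\sum 1/\tau_n$ diverges and $\sum 1/\tau_n^p$ converges for every $p>1$. Every other choice fails, from almost every initial point, on a coercive problem in at most three variables. An explicit rule for $\tau_n$ guarantees boundedness when the objective is coercive. As an application, we obtain a convergent single-loop method for linearly constrained sums of nonsmooth weakly convex functions that needs no smooth block, range condition, or Slater point.
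\end{abstract}

\smallskip
\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 49M27, 65K05.

\section{Introduction}

We work in $\R^d$ with its usual inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. The relative interior of a set $S$ is written $\ri S$, its indicator function is $\iota_S$, and $t_+:=\max\{t,0\}$.

Our subject is the \emph{generalized difference-of-convex} (DC) \emph{program}
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\ \mathbf{F}(x):=f(x)+h(x)-g(x), \tag{P}
\end{equation}
in which $f,h\colon\R^d\to(-\infty,+\infty]$ are proper, lower semicontinuous, and convex, and $g\colon\R^d\to\R$ is convex. None of the three functions is assumed differentiable, and each is accessed through its own proximity operator. Since quadratic terms can be moved into $g$, the model includes the sum of two arbitrary weakly convex functions. In a product space, it includes all linearly constrained sums of such functions.

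When $g\equiv0$, the \emph{Douglas--Rachford} (DR) \emph{algorithm} converges for every stepsize provided that $\partial f+\partial h$ has a zero \cite{LM79,BC17}. The nonconvex theory asks for much more. The standard results for DR require one function to have a Lipschitz continuous gradient and the stepsize to be small \cite{LP16,TP20}. Those for the \emph{alternating direction method of multipliers} (ADMM) require a smooth block and a range condition \cite{WYZ19}. For \eqref{eq:P}, Chuang, He, and Zhang \cite{CHZ22} proposed a unified DR algorithm, which they analyzed under strong convexity of the summands and smoothness of $g$; see \cite{DGG26} for an inertial variant. Pham, Dao, Amjady, and Shah \cite{PDAS} pointed out how far these assumptions are from the convex theory. They combined DR with a proximal step on the conjugate $g^*$, a device used earlier by Banert and Bo\c{t} \cite{BB19}, to obtain the \emph{backward-Douglas--Rachford algorithm} (BDR). Their analysis allows a nonsmooth $g$ and a nonconvex $h$, but it again needs a smooth $f$ and a small stepsize. It therefore does not apply to their own $\ell_1-\ell_2$ recovery model once data fidelity is imposed as a constraint.

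Several approaches deal with more than one nonsmooth term. De Oliveira and Souza \cite{dOS25} add a descent test to progressive decoupling. Variable smoothing replaces a Lipschitz term by its Moreau envelope and drives the smoothing parameter to zero \cite{BW21}. For schemes of that kind, Tao has given both counterexamples and positive results on convergence of the full sequence \cite{Tao26a,Tao26b}. Atenas and Solodov \cite{AS26} study Davis--Yin and primal-dual splitting for nonsmooth nonconvex models with real-valued terms. The work closest to ours is the smoothed proximal augmented Lagrangian method of Zhang and Luo \cite{ZL20}, which stabilizes a primal-dual iteration by moving a proximal center slowly. It was developed for smooth objectives and polyhedral constraints. Zhang, Pu, and Luo \cite{ZPL22} extended it to smooth convex inequalities under Slater's condition and a constant rank condition, and proved subsequential convergence. In these results the center must move more slowly than a threshold set by the error bound constants of the problem. We are not aware of a single-loop splitting method with a fixed stepsize that is known to converge on the whole semialgebraic class \eqref{eq:P}, even under Slater's condition.

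In this work, we show that the BDR becomes such a method when its dual proximal parameter $\tau$ is replaced by a suitable nondecreasing sequence $(\tau_n)$. Normalize the decomposition so that $f$ or $h$ is strongly convex, and fix any stepsize $\gamma>0$ and any relaxation parameter $\nu\in(0,2)$. We prove that bounded primal sequences converge to critical points on all feasible semialgebraic problems \emph{if and only if}
\begin{equation}\label{eq:T}
\sum_{n=0}^{\infty}\frac1{\tau_n}=+\infty
\qquad\text{and}\qquad
\sum_{n=0}^{\infty}\frac1{\tau_n^{p}}<+\infty\quad\text{for every }p>1. \tag{T}
\end{equation}
Among the choices $\tau_n=(n+1)^a$, only $a=1$ qualifies. No constraint qualification is assumed, so the governing DR sequence may tend to infinity while the primal iterates converge. Under the usual relative interior condition, every $a\in(2/3,1]$ gives full sequential convergence, and every $a\in(1/2,1]$ gives subsequential convergence for arbitrary convex data.

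The argument separates two time scales, as in \cite{Bor97}. Adding an inner optimality gap to an outer value function is an idea of \cite{ZL20}, and compensating for a weak error bound by a slow outer step appears in \cite{ZXSL20}. Our use of the \emph{Kurdyka--{\L}ojasiewicz} (KL) \emph{inequality} follows \cite{AB09} and its adaptations to methods without exact descent \cite{Tad15,DK21,LMQ23}. Two further ingredients make the result possible. The first is a duality gap for DR that has a descent property for every stepsize. The second is a term proportional to $\|y_{n-1}\|^2/\tau_n$ in the Lyapunov function, where $(y_n)$ is the governing sequence. This term takes the place of any bound on the multipliers.

Section~\ref{sec:prelim} collects the tools we need. Section~\ref{sec:algo} states the algorithm and proves the convergence theorems. Section~\ref{sec:examples} shows that \eqref{eq:T} is necessary and gives two applications, and Section~\ref{sec:conclusion} concludes.

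\section{Preliminaries}\label{sec:prelim}

Let $\phi\colon\R^d\to(-\infty,+\infty]$ be proper and lower semicontinuous. We write $\partial\phi$ for its limiting subdifferential, $\phi^*(v):=\sup_x(\ip vx-\phi(x))$ for its Fenchel conjugate, and
\[
\prox_{\gamma\phi}(y):=\argmin_{x\in\R^d}\Big(\phi(x)+\frac1{2\gamma}\|x-y\|^2\Big).
\]
If $\phi$ is convex, then $\partial\phi$ is the subdifferential of convex analysis and has closed graph, and $\prox_{\gamma\phi}$ is single-valued and nonexpansive. If $\psi$ is continuously differentiable, then $\partial(\phi-\psi)=\partial\phi-\nabla\psi$. We call $\phi$ \emph{$\mu$-strongly convex} if $\phi-\frac\mu2\|\cdot\|^2$ is convex, \emph{weakly convex} if $\phi+\frac\rho2\|\cdot\|^2$ is convex for some $\rho$, and \emph{coercive} if its sublevel sets are bounded.

Some of our results are stronger under the constraint qualification
\begin{equation}\label{eq:CQ}
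\ri\dom f\cap\ri\dom h\neq\varnothing. \tag{CQ}
\end{equation}
It is assumed only where it is mentioned.

\begin{proposition}\label{p:conj}
Let $\phi$, $f$, and $h$ be proper lower semicontinuous convex functions on $\R^d$, and let $\mu>0$.
\begin{enumerate}
\item\label{p:conj_inv} $v\in\partial\phi(x)\iff\phi(x)+\phi^*(v)=\ip xv\iff x\in\partial\phi^*(v)$.
\item\label{p:conj_smooth} $\phi$ is $\mu$-strongly convex if and only if $\phi^*$ is finite and has a $(1/\mu)$-Lipschitz continuous gradient.
\item\label{p:conj_sum} Under \eqref{eq:CQ}, $\partial(f+h)=\partial f+\partial h$ and $(f+h)^*(w)=\min_u\big(f^*(u)+h^*(w-u)\big)$, with the minimum attained.
\end{enumerate}
\end{proposition}
\begin{proof}
See \cite[Theorem~23.5]{Roc70}, \cite[Theorem~18.15]{BC17}, and \cite[Theorems~16.4 and 23.8]{Roc70}, respectively.
\end{proof}

A function is \emph{semialgebraic} if its epigraph is a finite union of sets defined by finitely many polynomial equations and inequalities. By the Tarski--Seidenberg theorem, sums, conjugates, and other functions defined from semialgebraic ones by first-order formulas are semialgebraic.

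\begin{proposition}\label{p:sa}
~
\begin{enumerate}
\item\label{p:sa_growth} If $D\colon[1,+\infty)\to\R$ is semialgebraic, then there is an integer $N\geq1$ such that $D(R)\leq R^N$ for all large $R$.
\item\label{p:sa_KL} Let $\phi$ be proper, lower semicontinuous, and semialgebraic, let $S\subset\R^d$ be bounded, and let $\ell\in\R$. For every $\theta<1$ sufficiently close to $1$, there are $C,\eta>0$ such that
\begin{equation}\label{eq:KL}
(\phi(w)-\ell)^\theta\leq C\dist(0,\partial\phi(w))\quad\text{for all }w\in S\text{ with }\ell<\phi(w)<\ell+\eta.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
For \ref{p:sa_growth}, see \cite[Proposition~2.6.1]{BCR98}. Item \ref{p:sa_KL} is the nonsmooth KL inequality of \cite[Theorem~14]{BDLS07}, which is uniform on bounded sets. Its desingularizing function is semialgebraic here, so the derivative of that function is $O(t^{-\theta})$ as $t\downarrow0$ for all $\theta<1$ close to $1$.
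\end{proof}

We say that $\phi$ has \emph{KL exponent $\theta$ at $\overline w$} if \eqref{eq:KL} holds with $\ell=\phi(\overline w)$ and with $S$ a neighborhood of $\overline w$.

\section{Proposed algorithm and convergence analysis}\label{sec:algo}

The following hypotheses are in force in the whole of this section.

\begin{assumption}[Standing assumptions]\label{a:standing}
~
\begin{enumerate}
\item $f,h\colon\R^d\to(-\infty,+\infty]$ are lower semicontinuous and convex, and $\dom f\cap\dom h\neq\varnothing$.
\item $g\colon\R^d\to\R$ is convex.
\item\label{a:mu} At least one of $f$ and $h$ is $\mu$-strongly convex for some $\mu>0$.
\end{enumerate}
\end{assumption}

A point $z$ is a \emph{critical point} of \eqref{eq:P} if
\[
\partial(f+h)(z)\cap\partial g(z)\neq\varnothing.
\]
Every local minimizer is critical. Under \eqref{eq:CQ}, the condition reads $0\in\partial f(z)+\partial h(z)-\partial g(z)$, as in \cite{PDAS}. If $g$ is differentiable, it reads $0\in\partial\mathbf F(z)$.

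Assumption~\ref{a:standing}\ref{a:mu} does not restrict the class of problems, because $\mu$ need not be related to $g$ or to the stepsize. One can always add $\frac\mu2\|\cdot\|^2$ to both $h$ and $g$. This changes the iterates below, but not $\mathbf F$, its critical points, or the cost of the proximal steps.

\begin{algorithm}[BDR with a nondecreasing dual parameter]\label{algo}
~
\begin{description}
\item[Step 1.] Take $y_0,z_0,w_0\in\R^d$, $\gamma>0$, and $\nu\in(0,2)$, and put $n=0$.
\item[Step 2.] Select $\tau_n>0$, with $\tau_n\geq\tau_{n-1}$ if $n\geq1$, and set
\begin{align*}
x_{n+1}&=\prox_{\gamma f}(y_n),\\
w_{n+1}&=\prox_{\frac1{\tau_n}g^*}\Big(w_n+\frac1{\tau_n}z_n\Big),\\
z_{n+1}&=\prox_{\gamma h}(2x_{n+1}-y_n+\gamma w_{n+1}),\\
y_{n+1}&=y_n+\nu(z_{n+1}-x_{n+1}).
\end{align*}
\item[Step 3.] Increase $n$ by one and return to Step 2.
\end{description}
\end{algorithm}

\begin{remark}
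For constant $\tau_n$, this is the BDR of \cite{PDAS}. By Moreau's decomposition,
\begin{equation}\label{eq:Moreau}
w_{n+1}=w_n+\frac1{\tau_n}\big(z_n-\prox_{\tau_ng}(\tau_nw_n+z_n)\big),
\end{equation}
so an iteration uses each of the three proximity operators once and no function values. The proofs in this section allow $\tau_n$ to depend on earlier iterates.
\end{remark}

From now on, $(x_n,y_n,z_n,w_n)$ is generated by Algorithm~\ref{algo}. We write $\Delta x_n:=x_{n+1}-x_n$, and similarly for the other sequences. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Set
\[
\Phi:=f+h,\qquad G:=g^*-\Phi^*,\qquad \omega(x,z,w):=\ip wz-f(x)-h(z)-\Phi^*(w).
\]
The function $G$ is the dual objective of Toland \cite{Tol78}. By Proposition~\ref{p:conj}, $\nabla\Phi^*$ is $(1/\mu)$-Lipschitz continuous, $\partial G=\partial g^*-\nabla\Phi^*$ has closed graph, and
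\begin{equation}\label{eq:dualcrit}
0\in\partial G(w)\ \text{ and }\ z=\nabla\Phi^*(w)\quad\Longrightarrow\quad w\in\partial\Phi(z)\cap\partial g(z).
\end{equation}
Note that $\omega(z,z,w)\leq0$. Thus $\omega$ measures what can be gained by violating the constraint $x=z$.

For $n\geq1$, define
\[
r_n:=z_n-x_n,\qquad u_n:=\frac{y_{n-1}-x_n}{\gamma},\qquad v_n:=w_n-u_n-\frac{r_n}\gamma,\qquad
\hat z_n:=\nabla\Phi^*(w_n),\qquad e_n:=\|z_n-\hat z_n\|.
\]
The optimality conditions of the three proximal steps give
\begin{equation}\label{eq:opt}
u_n\in\partial f(x_n),\qquad v_n\in\partial h(z_n),\qquad z_n-\tau_n\Delta w_n\in\partial g^*(w_{n+1}),
\end{equation}
and the update of $y_n$ gives
\begin{equation}\label{eq:diff}
\gamma\Delta u_n=\nu r_n-\Delta x_n,\qquad \Delta v_n=\Delta w_n-\Delta u_n-\frac1\gamma\Delta r_n.
\end{equation}
Finally, for a constant $M$ fixed in the next lemma, let
\begin{align}
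L_n&:=f^*(u_n)+h^*(v_n)+\frac1\gamma\ip{z_n}{r_n}=\ip{w_n}{z_n}-f(x_n)-h(z_n)-\ip{u_n}{r_n},\label{eq:L}\\
Q_n&:=L_n-\Phi^*(w_n)+M\|r_n\|^2=\omega(x_n,z_n,w_n)-\ip{u_n}{r_n}+M\|r_n\|^2.\label{eq:Q}
\end{align}
The second equality in \eqref{eq:L} comes from \eqref{eq:opt} and Proposition~\ref{p:conj}\ref{p:conj_inv}. The next lemma shows that $Q_n$ is a gap for the convex problem $\min\Phi-\ip{w_n}{\cdot}$, and that the DR step reduces it for every $\gamma$.

\begin{lemma}\label{l:gap}
There are $M,c_1,C_1>0$, depending only on $f$, $h$, $\gamma$, and $\nu$, such that, for all $n\geq1$,
\begin{enumerate}
\item\label{l:gap_r} $\|r_{n+1}\|^2+c_1(\|\Delta x_n\|^2+\|\Delta z_n\|^2)\leq\|r_n\|^2+C_1\|\Delta w_n\|^2$;
\item\label{l:gap_low} $Q_n\geq\frac\mu8e_n^2+\|r_n\|^2$;
\item\label{l:gap_Q} $Q_{n+1}\leq Q_n-\frac\nu{2\gamma}\|r_n\|^2+e_n\|\Delta w_n\|+C_1\|\Delta w_n\|^2$;
\item\label{l:gap_G} $G(w_{n+1})\leq G(w_n)+e_n\|\Delta w_n\|-\tau_n\|\Delta w_n\|^2$;
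\item\label{l:gap_y} $Q_n+\frac1{\nu\gamma}(\|y_n\|^2-\|y_{n-1}\|^2)\leq2\omega(x_n,z_n,w_n)+C_1(1+\|w_n\|+\|r_n\|)\|r_n\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
We enlarge $M$ and $C_1$ as the proof proceeds.

\ref{l:gap_r}: By \eqref{eq:opt}, Assumption~\ref{a:standing}\ref{a:mu}, \eqref{eq:diff}, and $\Delta r_n=\Delta z_n-\Delta x_n$,
\begin{align*}
\gamma\mu\min\{\|\Delta x_n\|^2,\|\Delta z_n\|^2\}
&\leq\gamma\ip{\Delta x_n}{\Delta u_n}+\gamma\ip{\Delta z_n}{\Delta v_n}\\
&=\gamma\ip{\Delta z_n}{\Delta w_n}-\nu\ip{r_n}{\Delta r_n}-\|\Delta r_n\|^2\\
&=\gamma\ip{\Delta z_n}{\Delta w_n}-\frac\nu2\big(\|r_{n+1}\|^2-\|r_n\|^2\big)-\Big(1-\frac\nu2\Big)\|\Delta r_n\|^2.
\end{align*}
Moreover, $\|\Delta x_n\|^2+\|\Delta z_n\|^2\leq3\min\{\|\Delta x_n\|^2,\|\Delta z_n\|^2\}+2\|\Delta r_n\|^2$. Since $\nu<2$, the claim follows by applying Young's inequality to $\ip{\Delta z_n}{\Delta w_n}$.

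\ref{l:gap_low}: The subgradient inequalities at $x_n$ and $z_n$ yield
\[
\Phi(\hat z_n)\geq f(x_n)+h(z_n)+\ip{u_n}{\hat z_n-x_n}+\ip{v_n}{\hat z_n-z_n}+\frac\mu2\min\{\|\hat z_n-x_n\|^2,e_n^2\}.
\]
The minimum is at least $\frac12e_n^2-\|r_n\|^2$. Using $\Phi^*(w_n)=\ip{w_n}{\hat z_n}-\Phi(\hat z_n)$ and $u_n+v_n=w_n-r_n/\gamma$, we get
\[
L_n-\Phi^*(w_n)\geq\frac\mu4e_n^2-\frac\mu2\|r_n\|^2-\frac1\gamma\ip{r_n}{\hat z_n-z_n}\geq\frac\mu8e_n^2-C\|r_n\|^2.
\]
It suffices to take $M\geq C+1$.

\ref{l:gap_Q}: Since $x_{n+1}\in\partial f^*(u_{n+1})$ and $z_{n+1}\in\partial h^*(v_{n+1})$, we obtain from \eqref{eq:diff} and Young's inequality that
\begin{align*}
L_{n+1}-L_n&\leq\ip{x_{n+1}}{\Delta u_n}+\ip{z_{n+1}}{\Delta v_n}+\frac1\gamma\big(\ip{z_{n+1}}{r_{n+1}}-\ip{z_n}{r_n}\big)\\
&=\ip{z_{n+1}}{\Delta w_n}-\frac1\gamma\ip{r_n+\Delta r_n}{\nu r_n-\Delta x_n}+\frac1\gamma\ip{\Delta z_n}{r_n}\\
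&\leq\ip{z_n}{\Delta w_n}-\frac\nu{2\gamma}\|r_n\|^2+C(\|\Delta x_n\|^2+\|\Delta z_n\|^2)+\|\Delta w_n\|^2.
\end{align*}
Take $M\geq C/c_1$, add $M$ times \ref{l:gap_r}, and use
\begin{equation}\label{eq:Phi*}
\Phi^*(w_{n+1})-\Phi^*(w_n)\geq\ip{\hat z_n}{\Delta w_n}.
\end{equation}

\ref{l:gap_G}: By \eqref{eq:opt}, $g^*(w_{n+1})-g^*(w_n)\leq\ip{z_n-\tau_n\Delta w_n}{\Delta w_n}$. Now subtract \eqref{eq:Phi*}.

\ref{l:gap_y}: From $y_n=y_{n-1}+\nu r_n$ and $x_n=z_n-r_n$, we have
\[
-\gamma\ip{u_n}{r_n}=\ip{z_n}{r_n}-\Big(1-\frac\nu2\Big)\|r_n\|^2-\frac1{2\nu}\big(\|y_n\|^2-\|y_{n-1}\|^2\big).
\]
Inserting this into \eqref{eq:Q} gives
\[
Q_n+\frac1{2\nu\gamma}\big(\|y_n\|^2-\|y_{n-1}\|^2\big)\leq\omega(x_n,z_n,w_n)+\frac1\gamma(\|\hat z_n\|+e_n)\|r_n\|+M\|r_n\|^2.
\]
Here $\|\hat z_n\|\leq C(1+\|w_n\|)$, and $\frac1\gamma e_n\|r_n\|\leq\frac12Q_n+C\|r_n\|^2$ by \ref{l:gap_low}. Move $\frac12Q_n$ to the left and multiply by two.
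\end{proof}

To use Lemma~\ref{l:gap}\ref{l:gap_y}, we need upper bounds on $\omega$. Let $V$ be the linear span of $\dom f-\dom h$, and let $\Pi_V$ be the orthogonal projection onto $V$.

\begin{lemma}\label{l:omega}
~
\begin{enumerate}
\item\label{l:omega_gen} For all $R,\eta>0$, there is $D\geq0$ such that
\begin{equation}\label{eq:omega}
\omega(x,z,w)\leq\eta+D\|z-x\|\quad\text{for all }x,z\in\R^d\text{ and }\|w\|\leq R.
\end{equation}
\item\label{l:omega_sa} If $f$ and $h$ are semialgebraic, then there is $\kappa\in(0,\frac14]$ such that \eqref{eq:omega} holds with $(R,\eta,D)=(n^\kappa,n^{-\kappa},n^{1/4})$ for all large $n$.
\item\label{l:omega_CQ} Assume \eqref{eq:CQ}. For every $B>0$, the vector $\Pi_Vu$ stays bounded over all pairs $(u,v)$ with $f^*(u)+h^*(v)\leq B$ and $\|u+v\|\leq B$. Moreover, \ref{l:omega_gen} also holds with $\eta=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
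\ref{l:omega_gen}: Otherwise there are points with $\|w^k\|\leq R$ and $\omega(x^k,z^k,w^k)>\eta+k\|z^k-x^k\|$ for all $k$. Both $f$ and $h$ have affine minorants, and one of them is strongly convex. Hence, for $\|w\|\leq R$,
\[
\omega(x,z,w)\leq C(1+\|z-x\|)-\frac\mu4\min\{\|x\|^2,\|z\|^2\}.
\]
It follows that $z^k-x^k\to0$ and that the points are bounded. At a cluster point $(\overline z,\overline z,\overline w)$, upper semicontinuity gives $\omega(\overline z,\overline z,\overline w)\geq\eta>0$, which is impossible.

\ref{l:omega_sa}: Let $D(R)$ be the least $D\geq0$ for which \eqref{eq:omega} holds with $\eta=1/R$. This function is semialgebraic, and it is finite by \ref{l:omega_gen}. Take $N$ from Proposition~\ref{p:sa}\ref{p:sa_growth} and put $\kappa=1/(4N)$.

\ref{l:omega_CQ}: Under \eqref{eq:CQ}, the set $\dom f-\dom h$ contains a basis of $V$ together with its negatives. Write each of these finitely many vectors as $x-z$ with $x\in\dom f$ and $z\in\dom h$. Then
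\[
\ip u{x-z}=\ip ux+\ip vz-\ip{u+v}z\leq B+f(x)+h(z)+B\|z\|,
\]
which bounds $\Pi_Vu$. Now let $\|w\|\leq R$, and choose $u$ with $\Phi^*(w)=f^*(u)+h^*(w-u)$. By the first part, $\|\Pi_Vu\|\leq D$ with $D$ independent of $w$. For $x\in\dom f$ and $z\in\dom h$, the Fenchel--Young inequality gives $\omega(x,z,w)\leq\ip u{z-x}\leq D\|z-x\|$.
\end{proof}

We now introduce the Lyapunov sequence and the residual
\[
\mathcal F_n:=G(w_n)+Q_n+\frac{K}{\nu\gamma\tau_n}\|y_{n-1}\|^2,\qquad
\sigma_n:=\big(\tau_n^2\|\Delta w_n\|^2+Q_n\big)^{1/2},\qquad\text{where }K:=\frac{32}\mu+\frac12.
\]

\begin{lemma}\label{l:descent}
Suppose that $\tau_n\to+\infty$. Let $\eta_n\geq0$ and $D_n$ be numbers such that, for all large $n$,
\begin{equation}\label{eq:etaD}
D_n\geq1+\|w_n\|\quad\text{and}\quad\omega(x_n,z_n,w_n)\leq\eta_n+D_n\|r_n\|.
\end{equation}
There is a constant $C_0$, depending only on $f$, $h$, $\gamma$, and $\nu$, such that, for all large $n$,
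\begin{gather}
\mathcal F_{n+1}+\frac{\sigma_n^2}{2\tau_n}+\frac\nu{4\gamma}\|r_n\|^2\leq\mathcal F_n+\delta_n,
\quad\text{where }\delta_n:=C_0\Big(\frac{\eta_n}{\tau_n}+\frac{D_n^2}{\tau_n^2}\Big),\label{eq:descent}\\
Q_{n+1}\leq Q_n+C_0\frac{\sigma_n^2}{\tau_n},\qquad\dist(0,\partial G(w_{n+1}))\leq C_0\sigma_n.\label{eq:relerr}
\end{gather}
\end{lemma}
\begin{proof}
Add \ref{l:gap_Q}, \ref{l:gap_G}, and $K/\tau_n$ times \ref{l:gap_y} of Lemma~\ref{l:gap}. Since $\tau_{n+1}\geq\tau_n$,
\begin{align*}
\mathcal F_{n+1}-\mathcal F_n\leq{}&-\frac\nu{2\gamma}\|r_n\|^2+2e_n\|\Delta w_n\|-(\tau_n-C_1)\|\Delta w_n\|^2-\frac K{\tau_n}Q_n\\
&+\frac K{\tau_n}\big(2\eta_n+(2+C_1)D_n\|r_n\|+C_1\|r_n\|^2\big).
\end{align*}
By Lemma~\ref{l:gap}\ref{l:gap_low}, $2e_n\|\Delta w_n\|\leq\frac{\tau_n}4\|\Delta w_n\|^2+\frac{32}{\mu\tau_n}Q_n$. Also,
\[
\frac{K(2+C_1)}{\tau_n}D_n\|r_n\|\leq\frac\nu{8\gamma}\|r_n\|^2+\frac{2\gamma K^2(2+C_1)^2}{\nu}\frac{D_n^2}{\tau_n^2}.
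\]
For large $n$, we have $C_1\leq\tau_n/4$ and $KC_1/\tau_n\leq\nu/(8\gamma)$, and \eqref{eq:descent} follows.

Next, $e_n\leq(8/\mu)^{1/2}\sigma_n$ and $\|\Delta w_n\|\leq\sigma_n/\tau_n$. With Lemma~\ref{l:gap}\ref{l:gap_Q}, these give the first inequality in \eqref{eq:relerr}. By \eqref{eq:opt}, $z_n-\tau_n\Delta w_n-\hat z_{n+1}\in\partial G(w_{n+1})$. This vector has norm at most $e_n+(\tau_n+1/\mu)\|\Delta w_n\|$, which gives the second.
\end{proof}

The next two theorems assume that $(w_n)$ is bounded. By the following lemma, this holds whenever $(z_n)$ is bounded, and in particular whenever $\dom h$ is bounded. Theorem~\ref{t:coercive} removes the assumption for coercive objectives.

\begin{lemma}\label{l:w}
Let $\tilde w\in\partial g(0)$. Then $\|w_{n+1}-\tilde w\|\leq\|w_n-\tilde w\|+\|z_n\|/\tau_n$ for all $n\geq0$. If $(z_n)$ is bounded, then so is $(w_n)$.
\end{lemma}
\begin{proof}
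The point $\tilde w$ minimizes $g^*$, so it is fixed by the nonexpansive map $\prox_{g^*/\tau_n}$. This proves the inequality.

Suppose that $\|z_n\|\leq B$ for all $n$. If $\|w_{n+1}-\tilde w\|>\|w_n-\tilde w\|$, then $\ip{\Delta w_n}{w_{n+1}-\tilde w}>0$, and \eqref{eq:opt} yields
\[
g^*(w_{n+1})-g^*(\tilde w)\leq\ip{z_n-\tau_n\Delta w_n}{w_{n+1}-\tilde w}\leq B\|w_{n+1}-\tilde w\|.
\]
Since $g^*(w)\geq(B+1)\|w\|-\max_{\|x\|\leq B+1}g(x)$, this forces $\|w_{n+1}-\tilde w\|\leq C$. In every case, therefore, $\|w_{n+1}-\tilde w\|\leq\max\{\|w_n-\tilde w\|,C\}$.
\end{proof}

\begin{theorem}[Subsequential convergence]\label{t:sub}
Suppose that $\tau_n\to+\infty$, that $\sum1/\tau_n=+\infty$, and that $(w_n)$ is bounded.
\begin{enumerate}
\item\label{t:sub_one} The sequence $(x_n,z_n,w_n)$ has a cluster point $(\overline x,\overline z,\overline w)$ with
\begin{equation}\label{eq:crit}
\overline x=\overline z\quad\text{and}\quad\overline w\in\partial(f+h)(\overline z)\cap\partial g(\overline z).
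\end{equation}
\item\label{t:sub_all} Suppose that \eqref{eq:etaD} holds with $\sum\delta_n<+\infty$. Then
\begin{equation}\label{eq:sums}
\sum_{n\geq1}\Big(\frac{\sigma_n^2}{\tau_n}+\|r_n\|^2\Big)<+\infty\quad\text{and}\quad Q_n\to0.
\end{equation}
Moreover, $(x_n,z_n,w_n)$ is bounded and all its cluster points satisfy \eqref{eq:crit}.
\item\label{t:sub_CQ} If \eqref{eq:CQ} holds and $\sum1/\tau_n^2<+\infty$, then \ref{t:sub_all} applies with $\eta_n=0$ and constant $D_n$, and $(y_n)$ is bounded as well.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $G$ is bounded below on bounded sets, so $(\mathcal F_n)$ is bounded below.

\ref{t:sub_one}: Let $\eta>0$. By Lemma~\ref{l:omega}\ref{l:omega_gen}, \eqref{eq:etaD} holds with $\eta_n=\eta$ and constant $D_n$. Summing \eqref{eq:descent} and using $\sum1/\tau_n=+\infty$, we obtain $\liminf\sigma_n^2\leq2C_0\eta$. As $\eta$ is arbitrary, $\sigma_n\to0$ along a subsequence, on which we may also assume that $w_n\to\overline w$. Along it, $\Delta w_n$, $r_n$, and $e_n$ tend to zero. Hence $x_n$ and $z_n$ tend to $\nabla\Phi^*(\overline w)$, and $0\in\partial G(\overline w)$ by \eqref{eq:relerr}. Now apply \eqref{eq:dualcrit}.

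\ref{t:sub_all}: Summing \eqref{eq:descent} shows that the series in \eqref{eq:sums} converges. By \eqref{eq:relerr}, the positive increments of the nonnegative sequence $(Q_n)$ are then summable, so $(Q_n)$ converges. Its limit is zero because $\sum Q_n/\tau_n<+\infty$. Consequently $r_n\to0$ and $z_n-\nabla\Phi^*(w_n)\to0$, which proves boundedness. By \eqref{eq:dualcrit}, it remains to show that $0\in\partial G(\overline w)$ for every cluster point $\overline w$ of $(w_n)$.

Suppose that $0\notin\partial G(\overline w)$. Since $\partial G$ has closed graph, there is $\varrho>0$ with $\dist(0,\partial G(w))\geq\varrho$ whenever $\|w-\overline w\|<2\varrho$. Let $I:=\{n\geq 1:\|w_{n+1}-\overline w\|<2\varrho\}$. By \eqref{eq:relerr}, $\sigma_n\geq\varrho/C_0$ for large $n\in I$, so \eqref{eq:sums} implies
\[
\sum_{n\in I}\frac1{\tau_n}<+\infty\quad\text{and}\quad\sum_{n\in I}\|\Delta w_n\|\leq\sum_{n\in I}\frac{\sigma_n}{\tau_n}<+\infty.
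\]
By the first bound, $\|w_n-\overline w\|\geq2\varrho$ infinitely often. We also have $\|w_n-\overline w\|<\varrho$ infinitely often. The sequence therefore makes infinitely many disjoint inward passages between these two regions, each consisting of steps in $I$ and having length at least $\varrho$. This contradicts the second bound.

\ref{t:sub_CQ}: The first assertion follows from Lemma~\ref{l:omega}\ref{l:omega_CQ}. By \eqref{eq:L}, \eqref{eq:Q}, and \ref{t:sub_all}, both $f^*(u_n)+h^*(v_n)$ and $u_n+v_n$ are bounded. The same lemma then bounds $\Pi_Vu_n$, and hence $\Pi_Vy_{n-1}=\Pi_V(x_n+\gamma u_n)$. Finally, $y_n-y_0\in V$ because every $r_k$ lies in $V$.
\end{proof}

We turn to convergence of the whole sequence. For semialgebraic $f$ and $h$, put $\overline a:=\frac23$ if \eqref{eq:CQ} holds. Otherwise put $\overline a:=1-\frac\kappa2$, with $\kappa$ from Lemma~\ref{l:omega}\ref{l:omega_sa}. Rates are expressed in terms of the accumulated dual stepsize
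\[
t_n:=\sum_{k=0}^{n-1}\frac1{\tau_k}.
\]

\begin{theorem}[Full sequential convergence]\label{t:full}
Let $f$, $h$, and $g$ be semialgebraic and let $(w_n)$ be bounded. Suppose that $t_n\to+\infty$ and that $\tau_n\geq cn^a$ for some $c>0$ and $a\in(\overline a,1)$. These two conditions hold whenever \eqref{eq:T} does.
\begin{enumerate}
\item\label{t:full_cvg} We have $\sum\|w_{n+1}-w_n\|<+\infty$, and $(x_n,z_n,w_n)$ converges to a point $(z^*,z^*,w^*)$ with $w^*\in\partial(f+h)(z^*)\cap\partial g(z^*)$. Moreover, $f(x_n)+h(z_n)-g(z_n)\to\mathbf F(z^*)$.
\item\label{t:full_rate} There is $\varsigma>0$ such that $\|(x_n,z_n,w_n)-(z^*,z^*,w^*)\|=O(t_n^{-\varsigma})$.
\item\label{t:full_KL} If \eqref{eq:T} holds and $G$ has KL exponent $\theta\in(\frac12,1)$ at $w^*$, then one can take $\varsigma=\frac{1-\theta}{2\theta-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under \eqref{eq:T}, monotonicity gives $n\tau_n^{-p}\leq\sum_k\tau_k^{-p}<+\infty$ for every $p>1$. Thus the bound $\tau_n\geq cn^a$ holds for every $a\in(0,1)$, with $c$ depending on $a$.

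\emph{Step 1: the errors decay polynomially.} We claim that \eqref{eq:etaD} can be satisfied in such a way that, for some $b>1-a$,
\begin{equation}\label{eq:poly}
\eta_n+\sum_{k\geq n}\delta_k=O(n^{-b})\quad\text{and}\quad D_n^2+\|y_n\|^2=O(n^{a-b}).
\end{equation}
Under \eqref{eq:CQ}, this follows from Theorem~\ref{t:sub}\ref{t:sub_CQ} with $b=2a-1$.

Otherwise, take $\eta_n=n^{-\kappa}$, $D_n=n^{1/4}$, and $b=a+\kappa-1$. Then $b>1-a$ because $a>1-\frac\kappa2$. Since $a\geq\frac12+\kappa$, we have $\delta_n=O(n^{-a-\kappa}+n^{1/2-2a})=O(n^{-1-b})$. In particular, \eqref{eq:sums} holds. Summing Lemma~\ref{l:gap}\ref{l:gap_y} and using $Q_k\geq0$ and the Cauchy--Schwarz inequality, we obtain
\[
\|y_n\|^2\leq C+C\sum_{k=1}^n\big(k^{-\kappa}+k^{1/4}\|r_k\|+\|r_k\|^2\big)=O(n^{1-\kappa}+n^{3/4})=O(n^{a-b}).
\]
This proves \eqref{eq:poly}. In both cases Theorem~\ref{t:sub}\ref{t:sub_all} applies.

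By \eqref{eq:sums}, for each $n$ there is $k\in[n/2,n]$ with $\|r_k\|^2\leq C/n$. Lemma~\ref{l:gap}\ref{l:gap_r} then gives
\[
\|r_n\|^2\leq\|r_k\|^2+\frac{C_1}{\tau_k}\sum_{j\geq k}\frac{\sigma_j^2}{\tau_j}=O(n^{-a}).
\]
Combining this with \eqref{eq:Q}, \eqref{eq:etaD}, \eqref{eq:poly}, and the boundedness of $(x_n)$, we find
\begin{equation}\label{eq:Qrate}
|\ip{u_n}{r_n}|+Q_n=O(n^{-b/2}).
\end{equation}

\emph{Step 2: the KL inequality.} By \eqref{eq:descent}, the sequence $\mathcal F_n+\sum_{k\geq n}\delta_k$ is eventually nonincreasing. It is bounded below, so it has a limit $\ell$. Put $E_n:=\mathcal F_n+\sum_{k\geq n}\delta_k-\ell$. For large $n$,
\begin{equation}\label{eq:E}
0\leq E_{n+1}\leq E_n-\frac{\sigma_n^2}{2\tau_n}\quad\text{and}\quad E_n=G(w_n)-\ell+Q_n+O(n^{-b}).
\end{equation}
In particular, $G(w_n)\to\ell$. Since $b>1-a$, we can choose $\theta\in(\frac12,1)$ so close to $1$ that \eqref{eq:KL} holds for $G$ at level $\ell$ on a ball containing $(w_n)$, and that
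\begin{equation}\label{eq:beta}
\beta:=\frac1{2\theta-1}\leq\frac b{1-a}.
\end{equation}
As $t_n=O(n^{1-a})$, we then have $n^{-b}=O(t_n^{-\beta})$. For large $n$, \eqref{eq:KL} and \eqref{eq:relerr} give $(G(w_{n+1})-\ell)_+^\theta\leq C\sigma_n$ and $Q_{n+1}^\theta\leq Q_{n+1}^{1/2}\leq C\sigma_n$. Hence there are $n_0\geq1$ and $C_2$ such that, for all $n\geq n_0$, we have \eqref{eq:E}, $E_n\leq1$, and
\begin{equation}\label{eq:EKL}
E_{n+1}^\theta\leq C_2\big(\sigma_n+t_{n+1}^{-\beta\theta}\big).
\end{equation}

\emph{Step 3: finite length.} We show that, for $n\geq n_0$,
\begin{equation}\label{eq:length}
\|\Delta w_n\|\leq\frac{\sigma_n}{\tau_n}\leq\frac{t_{n+1}^{-\beta\theta}}{\tau_n}+C\big(E_n^{1-\theta}-E_{n+1}^{1-\theta}\big).
\end{equation}
This is clear if $\sigma_n\leq t_{n+1}^{-\beta\theta}$. Otherwise $E_n>0$ and $E_{n+1}^\theta\leq2C_2\sigma_n$. If $E_n\leq2E_{n+1}$, then concavity gives
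\[
E_n^{1-\theta}-E_{n+1}^{1-\theta}\geq(1-\theta)E_n^{-\theta}\frac{\sigma_n^2}{2\tau_n}\geq c\frac{\sigma_n}{\tau_n}.
\]
If $E_n>2E_{n+1}$, then $\sigma_n/\tau_n\leq(2E_n/\tau_n)^{1/2}\leq CE_n^{1-\theta}\leq C(E_n^{1-\theta}-E_{n+1}^{1-\theta})$. This proves \eqref{eq:length}.

Since $t_{k+1}-t_k=1/\tau_k$ and $\beta\theta-1=\beta(1-\theta)>0$, summation yields
\begin{equation}\label{eq:tail}
\sum_{k\geq n}\|\Delta w_k\|\leq\int_{t_n}^{\infty}t^{-\beta\theta}\,dt+CE_n^{1-\theta}\leq C\big(t_n^{-\beta(1-\theta)}+E_n^{1-\theta}\big).
\end{equation}
Thus $w_n\to w^*$ for some $w^*$. By Theorem~\ref{t:sub}\ref{t:sub_all} and Lemma~\ref{l:gap}\ref{l:gap_low}, $x_n$ and $z_n$ converge to $z^*:=\nabla\Phi^*(w^*)$, and the limit satisfies \eqref{eq:crit}. By \eqref{eq:Q} and \eqref{eq:Qrate}, $\omega(x_n,z_n,w_n)\to0$. Therefore $f(x_n)+h(z_n)\to\ip{w^*}{z^*}-\Phi^*(w^*)=\Phi(z^*)$, and \ref{t:full_cvg} follows.

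\emph{Step 4: rates.} We prove by induction that $E_n\leq Bt_n^{-\beta}$ for $n\geq n_0$ if $B$ is large enough. Take $B$ such that this holds at $n_0$ and $B^\theta\geq2C_2$. Suppose that $E_{n+1}>Bt_{n+1}^{-\beta}$. Then \eqref{eq:EKL} gives $\sigma_n\geq E_{n+1}^\theta/(2C_2)$, so by \eqref{eq:E},
\[
E_n\geq E_{n+1}\Big(1+\frac{E_{n+1}^{2\theta-1}}{8C_2^2\tau_n}\Big)>Bt_{n+1}^{-\beta}\Big(1+\frac{B^{2\theta-1}}{8C_2^2\tau_nt_{n+1}}\Big).
\]
Since $\tau_nt_{n+1}\geq n+1\geq2$, we have $(t_{n+1}/t_n)^\beta\leq1+C/(\tau_nt_{n+1})$, with $C$ depending only on $\beta$. For large $B$, it follows that $E_n>Bt_n^{-\beta}$, contrary to the induction hypothesis.

Now \eqref{eq:tail} gives $\|w_n-w^*\|=O(t_n^{-\beta(1-\theta)})$. By \eqref{eq:Qrate} and Lemma~\ref{l:gap}\ref{l:gap_low},
\[
\|x_n-z^*\|+\|z_n-z^*\|\leq\frac2\mu\|w_n-w^*\|+O(n^{-b/4}).
\]
This proves \ref{t:full_rate} with $\varsigma=\min\big\{\frac{1-\theta}{2\theta-1},\frac b{4(1-a)}\big\}$.

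For \ref{t:full_KL}, take a subsequence along which $\sigma_n\to0$. The subgradients of $g^*$ in \eqref{eq:opt} are bounded along it, so $g^*(w_{n+1})\to g^*(w^*)$ along it by convexity and lower semicontinuity. Hence $\ell=G(w^*)$. Under \eqref{eq:T}, we may take $a$ as close to $1$ as we wish, and $b/(1-a)\to+\infty$ as $a\uparrow1$. Thus \eqref{eq:beta} can be met with the given $\theta$, and Steps 2--4 apply with the minimum above equal to $\frac{1-\theta}{2\theta-1}$.
\end{proof}

For coercive objectives, a simple rule makes the boundedness assumption unnecessary. The rule uses no constant of the problem.

\begin{theorem}[Coercive objectives]\label{t:coercive}
Let $f$, $h$, and $g$ be semialgebraic and let $\mathbf F$ be coercive. Take any $\gamma>0$, $\nu\in(0,2)$, and $\tau>0$, any initial points, and
\begin{equation}\label{eq:rule}
\tau_n:=(n+1)\Big(\tau+\max_{0\leq k\leq n}\|z_k\|\Big).
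\end{equation}
Then $(x_n,z_n,w_n)$ is bounded, \eqref{eq:T} holds, and all conclusions of Theorem~\ref{t:full} are valid.
\end{theorem}
\begin{proof}
We first check that $G$ is coercive. Let $G(w)\leq B$ and $z=\nabla\Phi^*(w)$. Then
\[
G(w)=\mathbf F(z)+\big(g^*(w)+g(z)-\ip wz\big).
\]
The bracket is nonnegative and $\mathbf F$ is bounded below. Hence $z$ lies in a bounded set and the bracket is at most $B-\inf\mathbf F$. For $w\neq0$, the bracket is at least $\|w\|+g(z)-g(z+w/\|w\|)$. As $g$ is continuous, this bounds $\|w\|$.

By Lemma~\ref{l:w} and \eqref{eq:rule}, $\|w_n\|=O(\log n)$. Lemma~\ref{l:omega}\ref{l:omega_sa} therefore gives \eqref{eq:etaD} with $\eta_n=n^{-\kappa}$ and $D_n=n^{1/4}$. Since $\tau_n\geq\tau n$, we have $\sum\delta_n<+\infty$, so $(\mathcal F_n)$ is bounded above by \eqref{eq:descent}. Coercivity of $G$ shows that $(w_n)$ and $(Q_n)$ are bounded. By Lemma~\ref{l:gap}\ref{l:gap_low}, so are $(z_n)$ and $(x_n)$. Hence $\tau(n+1)\leq\tau_n\leq C(n+1)$, and Theorem~\ref{t:full} applies.
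\end{proof}

\section{Analytical examples and applications}\label{sec:examples}

\subsection{Necessity of the growth condition}

Condition \eqref{eq:T} cannot be weakened, even for a convex objective and a smooth $g$. In the main example below, two multipliers grow without bound and exert a slowly decaying force along a segment of minimizers. This force leaves only one possible limit, and the iteration expands volume near it. Volume expansion was used by Cheung and Piliouras \cite{CP19} to prove instability of learning dynamics in games.

\begin{theorem}[Necessity]\label{t:nec}
Let $\gamma>0$ and $\nu\in(0,2)$, and let $(\tau_n)$ be a prescribed positive nondecreasing sequence that violates \eqref{eq:T}. Then there are semialgebraic $f,h,g$ on $\R^d$, with $d\leq3$, that satisfy Assumption~\ref{a:standing} and have the following properties.
\begin{enumerate}
\item $\mathbf F$ is convex and coercive, and $g$ has a Lipschitz continuous gradient.
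\item For Lebesgue almost every $(y_0,z_0,w_0)$, the sequence $(z_n,w_n)$ is bounded, but $(z_n)$ does not converge to a critical point.
\end{enumerate}
\end{theorem}
\begin{proof}
Running the algorithm on $(f/\gamma,h/\gamma,g/\gamma)$ with parameters $(\gamma,\tau_n)$ is the same as running it on $(f,h,g)$ with parameters $(1,\tau_n/\gamma)$ and dual variable $\gamma w_n$. We may therefore assume that $\gamma=1$.

Suppose first that $\sum1/\tau_n<+\infty$. On $\R$, let $f(x)=x^2/2$, $h=0$, and $g(x)=x^2/4$. The only critical point is $0$. For $n\geq1$, we have $z_n=w_n$ and $w_{n+1}=\frac{\tau_n+1}{\tau_n+2}w_n$. Thus $(z_n)$ has a nonzero limit whenever $w_1\neq0$.

Suppose now that $\sum\tau_n^{-p}=+\infty$ for some $p>1$, and fix $a\in(1/p,1)$. Then
\begin{equation}\label{eq:often}
\tau_n\leq n^a\quad\text{for infinitely many }n.
\end{equation}
Choose rational numbers $\beta>0$ and $m$ such that
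\[
\lambda:=\frac\beta{\beta+2}<1-a\quad\text{and}\quad1<m<\frac1{1-\lambda}.
\]
Put $\alpha_n:=1/(\tau_n+\frac12)\leq2$. Since $\sum_{k=1}^n\alpha_kk^{-\lambda}\geq\alpha_nn^{1-\lambda}$, \eqref{eq:often} implies
\begin{equation}\label{eq:div}
\sum_{n\geq1}\alpha_nn^{-\lambda}=+\infty.
\end{equation}

\emph{Step 1: the problem.} Using piecewise polynomial cutoffs, choose semialgebraic $C^2$ functions $\varphi,\chi\colon\R\to\R$ as follows. The function $\varphi$ is positive, equals $(2+s)^m$ on $[-1,1]$, and equals $1$ outside $[-\frac32,\frac32]$. The function $\chi$ equals $u^{-\beta}$ on $[1,+\infty)$ and vanishes on $(-\infty,\frac12]$. Let
\[
\psi(s,u):=\varphi(s)\chi(u)+B(1-u)_+^2,
\]
where $B$ is so large that $\psi_{uu}\geq1$ for $u<1$. The function $\psi$ has a Lipschitz continuous gradient and is $C^2$ off the line $u=1$. Off this line, $\psi_{uu}>0$ and $\psi_{su}^2/\psi_{uu}$ is bounded; for $u>1$, the quotient is at most $\varphi'(s)^2/\varphi(s)$. Hence $\psi+Cs^2$ is convex for large $C$. Also $\inf_u\psi(s,u)=0$, because $\psi(s,\cdot)$ is convex and tends to $0$ at $+\infty$.

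For $s\in\R$, $U=(U^1,U^2)\in\R^2$, and $\xi\in\R^2$, set
\[
H(s,U):=\varepsilon\big(\psi(s,U^1)+\psi(-s,U^2)\big),\qquad\Theta(s,\xi):=\frac{s^2}4+H(s,-\xi).
\]
Fix $\varepsilon>0$ so small that $\Theta$ is convex and $\nabla H$ is $\frac14$-Lipschitz continuous. Writing the points of $\R^3$ as $(q,\xi)$, define
\[
f(q,\xi):=\frac{q^2}2+\iota_{\{0\}}(\xi),\qquad
h:=\Theta^*-\frac12\|\cdot\|^2,\qquad
g(q,\xi):=\max_{s\in\R}\Big(qs-\frac{s^2}4-\frac12(|s|-1)_+^2\Big).
\]
These functions are semialgebraic, and $\nabla g$ is Lipschitz continuous. As $\nabla\Theta$ is $\frac34$-Lipschitz continuous, $h$ is $\frac13$-strongly convex, and $\prox_h=\nabla\Theta$. Since $\inf_\xi\Theta(s,\xi)=s^2/4$, we have $(f+h)(q,0)=\Theta^*(q,0)=q^2$. A direct computation gives
\[
\mathbf F(q,\xi)=\tfrac23\big(|q|-\tfrac12\big)_+^2+\iota_{\{0\}}(\xi),
\]
which is convex and coercive.

\emph{Step 2: the iteration.} For $n\geq1$, we have $w_n=(s_n,0)$ for some $s_n\in\R$. Let $U_n\in\R^2$ consist of the last two coordinates of $y_{n-1}$. Then $2x_n-y_{n-1}=(0,-U_n)$, and so
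\begin{equation}\label{eq:zex}
z_n=\Big(\frac{s_n}2+H_s(s_n,U_n),\ -\nabla_UH(s_n,U_n)\Big).
\end{equation}
With $\varrho(s):=\operatorname{sign}(s)(|s|-1)_+$, the algorithm becomes
\begin{equation}\label{eq:GDA}
s_{n+1}+\alpha_n\varrho(s_{n+1})=s_n+\alpha_nH_s(s_n,U_n),\qquad U_{n+1}=U_n-\nu\nabla_UH(s_n,U_n).
\end{equation}
The right-hand sides define a map that differs from the identity by a $\frac12$-Lipschitz map. The function $s\mapsto s+\alpha_n\varrho(s)$ is a bi-Lipschitz bijection of $\R$. Hence $T_n\colon(s_n,U_n)\mapsto(s_{n+1},U_{n+1})$ is a bi-Lipschitz bijection of $\R^3$.

The derivative $H_s$ is bounded, and \eqref{eq:GDA} gives $|s_{n+1}|\leq\max\{|s_n|,1+\sup|H_s|\}$. Thus $(s_n)$ is bounded. For $u\leq1$, we have $\psi_u(s,u)\leq-\beta\min\varphi$, and for $u\geq1$, we have $\psi_u(s,u)=-\beta\varphi(s)u^{-\beta-1}$. Both coordinates of $U_n$ therefore increase to $+\infty$, and $(z_n)$ is bounded by \eqref{eq:zex}. With $c_0:=\nu\varepsilon\beta(\beta+2)$, we also obtain
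\begin{equation}\label{eq:Ugrowth}
(U^1_{n+1})^{\beta+2}-(U^1_n)^{\beta+2}=(c_0+o(1))\varphi(s_n),\qquad
(U^2_{n+1})^{\beta+2}-(U^2_n)^{\beta+2}=(c_0+o(1))\varphi(-s_n).
\end{equation}
Since $H_s(s_n,U_n)\to0$, convergence of $(z_n)$ would imply convergence of $(s_n)$. We show that the latter happens only on a null set.

\emph{Step 3: the only possible limit is zero.} Suppose that $s_n\to s^*>0$. By \eqref{eq:Ugrowth},
\[
n^\lambda H_s(s_n,U_n)\to\varepsilon c_0^{-\lambda}\big(\varphi'(s^*)\varphi(s^*)^{-\lambda}-\varphi'(-s^*)\varphi(-s^*)^{-\lambda}\big).
\]
On $[-1,1]$, the function $\varphi'\varphi^{-\lambda}=m(2+s)^{m(1-\lambda)-1}$ is strictly decreasing. The limit is therefore negative if $s^*\leq1$, and $\varrho(s_{n+1})\geq0$ for large $n$. If $s^*>1$, then $\varrho(s_{n+1})\to\varrho(s^*)>0$ while $H_s(s_n,U_n)\to0$. In both cases, \eqref{eq:GDA} gives $s_{n+1}-s_n\leq-c\alpha_nn^{-\lambda}$ for large $n$. By \eqref{eq:div}, this is incompatible with convergence. The case $s^*<0$ is symmetric.

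\emph{Step 4: convergence to zero is exceptional.} For an integer $N\geq1$, let $\Omega_N$ be the Borel set of states $(s_N,U_N)$ whose orbits satisfy
\[
|s_n|<1,\qquad U^i_n>1,\qquad\frac nN\leq(U^i_n)^{\beta+2}\leq Nn\qquad(i=1,2,\ n\geq N).
\]
By \eqref{eq:Ugrowth}, every orbit with $s_n\to0$ has $(s_N,U_N)\in\Omega_N$ for some $N$. Along an orbit from $\Omega_N$, the map $T_n$ is continuously differentiable near $(s_n,U_n)$, and
\[
0\preceq\nu H_{UU}\preceq\min\{\tfrac12,\tfrac Cn\}I,\qquad H_{ss}\geq cn^{-\lambda}.
\]
The last bound uses $\varphi''>0$ on $[-1,1]$. The constants depend on $N$ but not on the orbit. Taking a Schur complement, we get
\begin{align*}
\det DT_n&=\det\begin{pmatrix}1+\alpha_nH_{ss}&\alpha_nH_{sU}^\top\\-\nu H_{sU}&I-\nu H_{UU}\end{pmatrix}\\
&=\det(I-\nu H_{UU})\big(1+\alpha_nH_{ss}+\nu\alpha_nH_{sU}^\top(I-\nu H_{UU})^{-1}H_{sU}\big)
\geq e^{-C/n}(1+c\alpha_nn^{-\lambda}).
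\end{align*}
The injective Lipschitz map $T_{n-1}\circ\dots\circ T_N$ sends $\Omega_N$ into a box of volume at most $2Nn$. Since $\alpha_kk^{-\lambda}$ is nonincreasing, the change of variables formula yields
\[
\vol(\Omega_N)\,n^{-C}(1+c\alpha_nn^{-\lambda})^{n-N}\leq2Nn\qquad(n>N).
\]
Along the indices in \eqref{eq:often}, the factor $(1+c\alpha_nn^{-\lambda})^{n-N}$ grows faster than every power of $n$, because $a+\lambda<1$. Thus $\vol(\Omega_N)=0$.

Bi-Lipschitz bijections preserve null sets, so $(s_n)$ converges only for a null set of states $(s_1,U_1)$. Finally, $U_1$ is part of $y_0$, and for fixed $w_0$ the number $s_1$ is a bi-Lipschitz function of the first coordinate of $z_0$. Fubini's theorem completes the proof.
\end{proof}

Lemma~\ref{l:w} and Theorems~\ref{t:full} and \ref{t:nec} together give the characterization announced in the introduction.

\begin{corollary}\label{c:iff}
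Let $\gamma>0$ and $\nu\in(0,2)$. For a prescribed positive nondecreasing sequence $(\tau_n)$, the following are equivalent.
\begin{enumerate}
\item For every semialgebraic problem satisfying Assumption~\ref{a:standing}, every bounded sequence $(z_n)$ generated by Algorithm~\ref{algo} converges to a critical point.
\item Condition \eqref{eq:T} holds.
\end{enumerate}
\end{corollary}

\subsection{Linearly constrained sums of weakly convex functions}

Consider the multiblock model usually associated with the ADMM,
\begin{equation}\label{eq:MB}
\min_{z=(z^1,\dots,z^k)}\ \sum_{i=1}^k\phi_i(z^i)\quad\text{subject to}\quad Az=b. \tag{MB}
\end{equation}
Each $\phi_i$ is proper, lower semicontinuous, weakly convex, and semialgebraic. Examples are nonconvex quadratics, the minimax concave penalty, and indicator functions of semidefinite or second-order cones. Let $S:=\{z:Az=b\}$, let $\Pi_S$ be the projection onto $S$, and let $\mathbf F(z):=\sum_i\phi_i(z^i)+\iota_S(z)$. Choose $\rho>0$ such that every $\phi_i+\frac\rho2\|\cdot\|^2$ is strongly convex. Starting from arbitrary $y_0$, $z_0$, and $\overline z_0$, iterate
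\begin{equation}\label{eq:MBalg}
\begin{cases}
x_{n+1}=\Pi_S(y_n),\\[2pt]
\overline z_{n+1}=\overline z_n+\frac1{n+2}(z_n-\overline z_n),\\[2pt]
z^i_{n+1}=\argmin_{\zeta}\big(\phi_i(\zeta)+\frac\rho2\|\zeta-\overline z^{\,i}_{n+1}\|^2+\frac1{2\gamma}\|\zeta-2x^i_{n+1}+y^i_n\|^2\big),\quad i=1,\dots,k,\\[2pt]
y_{n+1}=y_n+\nu(z_{n+1}-x_{n+1}).
\end{cases}
\end{equation}
This is the DR algorithm with a proximal term centered at the running average of the past iterates.

\begin{corollary}\label{c:MB}
Suppose that $\mathbf F$ is proper, and let $\gamma>0$ and $\nu\in(0,2)$. If the sequence $(z_n)$ generated by \eqref{eq:MBalg} is bounded, then it converges to a point $z^*$ with $0\in\partial\mathbf F(z^*)$. If $\mathbf F$ is coercive and the weight $\frac1{n+2}$ is replaced by $\frac1{1+\rho\tau_n}$, with $\tau_n$ as in \eqref{eq:rule}, then this convergence holds from every initial point.
\end{corollary}
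\begin{proof}
Take $f=\iota_S$, $h(z)=\sum_i\phi_i(z^i)+\frac\rho2\|z\|^2$, and $g=\frac\rho2\|\cdot\|^2$. With $w_n=\rho\overline z_n$, the dual step of Algorithm~\ref{algo} reads $\overline z_{n+1}=\overline z_n+\frac1{1+\rho\tau_n}(z_n-\overline z_n)$. The choice $\tau_n=(n+1)/\rho$ gives \eqref{eq:MBalg} and satisfies \eqref{eq:T}. Apply Lemma~\ref{l:w} and Theorems~\ref{t:full} and \ref{t:coercive}, noting that $g$ is differentiable.
\end{proof}

\begin{remark}
Linear systems can be avoided by the lifting of O'Connor and Vandenberghe \cite{OV20}. Take $\ell>\|A\|^2$ and $B=(\ell I-AA^\top)^{1/2}$, add a block $z'$ with cost $\iota_{\{0\}}$, and impose $Az+Bz'=b$. Corollary~\ref{c:MB} applies to the lifted problem. In terms of $\xi_n:=By'_n$ and $\lambda_n:=(Ay_n+\xi_n-b)/\ell$, the projection and the extra update are
\[
x_{n+1}=y_n-A^\top\lambda_n,\qquad\xi_{n+1}=(1-\nu)\xi_n+\nu(\ell\lambda_n-AA^\top\lambda_n).
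\]
Only products with $A$ and $A^\top$ are needed.
\end{remark}

\subsection{Signal recovery with a hard fidelity constraint}

The constrained counterpart of the recovery model in \cite{PDAS} is
\begin{equation}\label{eq:CS}
\min_{x\in\R^d}\ \|x\|_1-\|x\|\quad\text{subject to}\quad\|Ax-b\|\leq\epsilon, \tag{CS}
\end{equation}
where $\epsilon\geq0$. Suppose that $AA^\top=I$, as for the subsampled cosine transforms used there, and that $A$ has no zero column. Fix $\mu>0$, let $f$ be the indicator function of the feasible set, and let $h=\|\cdot\|_1+\frac\mu2\|\cdot\|^2$ and $g=\|\cdot\|+\frac\mu2\|\cdot\|^2$. In view of \eqref{eq:Moreau}, all steps of Algorithm~\ref{algo} are explicit:
\begin{gather*}
\prox_{\gamma f}(y)=y-\Big(1-\frac\epsilon{\|Ay-b\|}\Big)_+A^\top(Ay-b),\\
(\prox_{\gamma h}(y))_i=\frac{\operatorname{sign}(y_i)(|y_i|-\gamma)_+}{1+\gamma\mu},\qquad
\prox_{\tau g}(y)=\Big(1-\frac\tau{\|y\|}\Big)_+\frac y{1+\tau\mu}.
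\end{gather*}
A term with a zero denominator is read as zero.

The objective $\mathbf F$ is coercive. Indeed, an unbounded feasible sequence with bounded values would give, after normalization, a unit vector $v\in\ker A$ with $\|v\|_1=\|v\|$. Such a vector has a single nonzero entry, so $A$ would have a zero column. By Theorem~\ref{t:coercive}, the algorithm with rule \eqref{eq:rule} converges to a critical point of \eqref{eq:CS} from every initial point and for every stepsize.

\section{Conclusion}\label{sec:conclusion}

With an increasing dual proximal parameter, the BDR converges on semialgebraic generalized DC programs without smoothness, a stepsize restriction, or a constraint qualification. Condition \eqref{eq:T} describes exactly the nondecreasing parameter sequences for which all bounded primal sequences converge to critical points, and rule \eqref{eq:rule} secures boundedness for coercive objectives.

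The guaranteed rates are slow. They are powers of $t_n$, which is of order $\log n$ when $\tau_n$ is of order $n$. Rates polynomial in $n$ follow for $\tau_n=(n+1)^a$ with $\overline a<a<1$. Our analysis also does not cover a nonconvex $h$ without a DC decomposition, which \cite{PDAS} allows when $f$ is smooth. We do not know whether the exponent $2/3$ is optimal under \eqref{eq:CQ}, or whether the results persist without the normalization in Assumption~\ref{a:standing}\ref{a:mu}.

\end{document}
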